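\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Exact recurrence region of Aloha\\ with many small Bernoulli users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the region of positive recurrence of a finite user Aloha network with independent Bernoulli arrivals, provided that no user generates more than a fraction~$\epsilon_0$ of the traffic, where $\epsilon_0>0$ is an absolute constant. Such a network is positive recurrent for some choice of attempt probabilities exactly when its rates lie in the open saturated throughput region. This proves the conjecture of Rao and Ephremides for these networks, with no error term and no restriction on the attempt probabilities.

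\vspace{0.1in} \noindent \textbf{Key words:} Slotted Aloha, recurrence region, relative entropy.

\vspace{0.1in} \noindent \textbf{AMS Subject Classification:} Primary: 60J10, 60K25; Secondary: 90B15, 94A17.
\end{abstract}

\section{Introduction}

Suppose that $M$ buffered users share a collision channel through slotted Aloha. The network can be stabilized whenever its arrival rates lie in
\[
\mathcal{C}=\Big\{\underline\lambda\in(0,1)^M:\ \exists\,\underline p\in(0,1)^M \text{ with } \lambda_i<p_i\prod_{j\ne i}(1-p_j)\text{ for all } i\Big\}.
\]
The closure of $\mathcal C$ is the capacity region of the collision channel without feedback~\cite{mm}. A conjecture going back to Rao and Ephremides~\cite{re} asserts that no rates outside this closure can be stabilized (see~\cite{xww} for its history). It holds for two users~\cite{tm,re}. For general $M$ it was proved for a special arrival law under which the users are correlated~\cite{anan}, and conditionally on a monotonicity conjecture in~\cite{le06}. Bordenave, McDonald and Prouti\`ere~\cite{bmp} obtained an asymptotic version, with an error that vanishes as $M\to\infty$, for Markov modulated arrivals and finitely many classes of users with attempt probabilities of order~$1/M$.

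For fixed attempt probabilities, Szpankowski~\cite{szp} gave a criterion in terms of unknown stationary probabilities, and bounds appear in~\cite{le99,km,gan}. For equal rates, the inner bound of Ganesan~\cite{gan} on the recurrence region allows a total rate of at most $1/M$, and the outer bound given there is the whole unit cube. Here we find the region exactly for independent Bernoulli arrivals, when every user has a small share of the traffic.

\subsection*{Channel Model}

We use the single packet model of~\cite{gan}. For $1\le i\le M$, let $A_i(n)$ and $W_i(n)$ be $\{0,1\}$-valued with means $\lambda_i\in(0,1)$ and $p_i\in(0,1)$, all these variables being independent. They describe the arrivals and the attempts of user~$i$. The queue lengths evolve by
\[
Q_i(n+1)=Q_i(n)+A_i(n+1)-X_i(n+1)\prod_{j\ne i}\big(1-X_j(n+1)\big),
\]
where $X_i(n+1)=W_i(n+1)\ind(Q_i(n)\ge1)$. The Markov chain $\{\underline Q(n)\}$ is irreducible. Define the load
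\begin{equation}\label{load}
L(\underline\lambda)=\inf_{z>0}\ \frac1z\prod_{i=1}^M(1+z\lambda_i).
\end{equation}
Then $\mathcal C=\{L<1\}$. This is a form of the root test of~\cite{xww}, and we verify it below.

\begin{Theorem}\label{main}
There is an absolute constant $\epsilon_0\in(0,1)$ such that the following hold for every $M$ and all Bernoulli arrival rates satisfying
\begin{equation}\label{share}
\max_i\lambda_i\le\epsilon_0\sum_j\lambda_j .
\end{equation}
If $L(\underline\lambda)<1$, then $\{\underline Q(n)\}$ is positive recurrent for some $\underline p\in(0,1)^M$. If $L(\underline\lambda)\ge1$, it is positive recurrent for no $\underline p\in(0,1)^M$. If $L(\underline\lambda)>1$, it is transient for every $\underline p\in(0,1)^M$.
\end{Theorem}

As in~\cite{gan}, let $\mathcal R$ be the set of rates for which some $\underline p$ makes the chain positive recurrent.

\begin{Corollary}
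For Bernoulli arrivals, $\mathcal R$ and $\mathcal C$ coincide in the cone~\eqref{share}. In particular, for $M\ge1/\epsilon_0$ users with a common rate $\lambda$, some choice of attempt probabilities, equal or not, gives positive recurrence if and only if $M\lambda<(1-1/M)^{M-1}$.
\end{Corollary}

The first assertion of Theorem~\ref{main} is classical, and our contribution is the converse. We do not compute $\epsilon_0$, and we do not settle the conjecture without~\eqref{share} or for other arrival laws.

The proof compares the entropy of a stationary slot read forwards and backwards in time. Entropy was used in this spirit for a single queue by Prabhakar and Gallager~\cite{pg}, and our reference for the reversed slot is the geometric queue of Hsu and Burke~\cite{hb}. The resulting inequality takes the place of the correlation inequality in~\cite{anan}.

Section~\ref{sec2} reduces Theorem~\ref{main} to a statement about the boundary of $\mathcal C$, which is proved in Section~\ref{sec3}.

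\section{Proof of Theorem~\ref{main}}\label{sec2}

Since $M\ge2$, the infimum in~\eqref{load} is attained at the $z$ for which the numbers $q_i=z\lambda_i/(1+z\lambda_i)$ sum to one. For this $z$,
\[
\lambda_i^*:=q_i\prod_{j\ne i}(1-q_j)=\lambda_i/L(\underline\lambda).
\]
So $L<1$ implies $\underline\lambda\in\mathcal C$. For the converse, take $z=\prod_j(1-p_j)^{-1}$ in~\eqref{load}.

\subsection*{Lower bound}

Let $L<1$ and take $\underline p=\underline q$. Queue $i$ is dominated by a queue served only when $W_i=1$ and all other $W_j$ vanish. That queue has service probability $\lambda_i^*>\lambda_i$. Hence $\{\underline Q(n)\}$ is tight, and therefore positive recurrent.

\subsection*{Upper bound}

\begin{Proposition}\label{prop}
There is an absolute constant $\epsilon_0>0$ with the following property. If $\underline q\in(0,1)^M$, $\sum_iq_i=1$ and $\lambda_i=q_i\prod_{j\ne i}(1-q_j)\le\epsilon_0$ for all $i$, then no $\underline p$ makes $\{\underline Q(n)\}$ positive recurrent.
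\end{Proposition}

Assume this and let $L\ge1$. By~\eqref{share} and $\sum_i\lambda_i^*\le1$, the proposition applies to $\underline\lambda^*$. The update rule is nondecreasing in the queue lengths and the arrivals, so the network with rates $\underline\lambda\ge\underline\lambda^*$ is not positive recurrent either.

For $L>1$ we use the construction of Loynes~\cite{loy}. Let $\underline Q^{k}(n)$ be the state at time $n$ of the $\underline\lambda^*$-network started empty at time $n-k$. It increases with $k$. Whether a coordinate of the limit is infinite does not depend on $n$, so by ergodicity this event has probability $0$ or $1$. Since the chain is not tight, some coordinate $i$ tends to infinity almost surely.

Let $s_k$ be the probability of the event that $W_i(n+1)=1$ and no other user that is nonempty in $\underline Q^k(n)$ attempts. As $\E Q_i^k(n)$ is nondecreasing in $k$, the departure probability of $i$ is at most $\lambda_i^*$. Thus $s_k\le\lambda_i^*+\Pp(Q_i^k(n)=0)<\lambda_i$ for a large fixed $k$. In the $\underline\lambda$-network, user $i$ can succeed after time $k$ only on these events, whose frequency is $s_k$. Hence $Q_i(n)\to\infty$ almost surely. \qed

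\section{Proof of Proposition~\ref{prop}}\label{sec3}

Suppose that the chain is positive recurrent, and take its stationary version. Equality of arrival and departure rates will say that a certain polynomial $T$ in the occupancy indicators has mean zero. An entropy balance gives a lower bound on $\E\log R$ for a second polynomial $R$. A combination of $T$ and its restrictions to subsets of users has nearly the same quadratic part as $R$. We bound the remaining terms by the entropy dissipated in a slot, and the two statements then contradict each other.

We choose small constants $\eta,\delta,\eta_1,\epsilon_0$ in this order, each small in terms of the earlier ones. Constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. Positive constants $c,C$ may depend on $\eta$, and $c',C'$ may also depend on $\delta$. The symbol $o(1)$ refers to $\epsilon_0\to0$ with $\eta,\delta,\eta_1$ fixed, uniformly in everything else. User $i$ is \emph{slow} if $p_i\le\delta$, and \emph{fast} otherwise.

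Put $a=\prod_j(1-q_j)$, $\gamma=1-(1-a)^2$ and
\[
\theta_i=\frac{q_i}{1-q_i}=\frac{\lambda_i}{a},\quad
\rho_i=\frac{q_i}{p_i},\quad
\mu_i=\frac{\lambda_i}{\rho_i},\quad
\alpha_i=\frac{\lambda_i(1-\mu_i)}{\mu_i(1-\lambda_i)},\quad
\omega_i=\frac{\lambda_i}{\alpha_i}-\lambda_i=\frac{\mu_i-\lambda_i}{1-\mu_i}.
\]
We allow $\alpha_i\ge1$. Since $\lambda_i\ge q_i^2$, we have $q_i=o(1)$, $a=e^{-1}+o(1)$ and $\mu_i=(e^{-1}+o(1))p_i\le0.37$.

\subsection*{Preliminary estimates}

\begin{Lemma}\label{apriori}
We have $\lambda_i\le p_i$, $\ \sum_ip_i\sqrt{\lambda_i}=o(1)$ and $\ \sum_iq_i\log^+(1/\rho_i)\le1.48$. In particular, $\sum_{i\text{ fast}}\sqrt{\lambda_i}=o(1)$.
\end{Lemma}

\begin{proof}
Every nonempty set $V$ of users contains an $i$ with $\lambda_i\le p_i\prod_{j\in V\setminus i}(1-p_j)$. Otherwise, as in the transience argument of~\cite{gan}, the queues in $V$ dominate random walks with positive drift until one of them empties. From a large initial state this would fail to happen with positive probability.

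Removing such users one at a time gives an ordering with $\lambda_i\le p_ie^{-t_i}$, where $t_i=\sum_{j<i}p_j$. Hence $\sum_ip_i\sqrt{\lambda_i}\le\epsilon_0^{1/4}\sum_ip_ie^{-t_i/4}=o(1)$. The fast users therefore contribute $o(1)$ to $\sum_iq_i\log^+(1/\rho_i)$. Let $g(t)=\max\{\rho\log^+(1/\rho):0<\rho\le e^{-t}/a\}$, a nonincreasing function. The slow users contribute at most
\[
\sum_{i\text{ slow}}p_ig(t_i)\le\delta+\int_0^\infty g=\delta+4/e+o(1),
\]
and $4/e<1.472$.
\end{proof}

For slow users, $\theta_i/\alpha_i=(1+O(\delta))p_i$ and $|\omega_i|\lesssim\delta$. For fast users, $\alpha_i=o(1)$, $\mu_i\ge\delta/3$, $\omega_i\asymp\mu_i$ and $\alpha_i\mu_i\asymp\theta_i$.

Fix $n$ and write $Q=\underline Q(n)$, $A=\underline A(n)$ and $X=\underline X(n+1)$. Let $Y=Q-A$ and $Y'=\underline Q(n+1)-\underline A(n+1)$ be the states just after consecutive departure epochs. They have the same law, and $Y$ is independent of $A$. Set
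\[
S_i=\ind(Y_i\ge1),\qquad \psi_i=S_i/\alpha_i-1,\qquad w_i=1+\lambda_i\psi_i .
\]
For vectors $k,k'$, let
\[
\Pi(k)=\prod_i(1+k_i\psi_i),\qquad \Gamma(k',k)=\sum_ik'_i\psi_i\prod_{j\ne i}(1-k_j\psi_j).
\]
Put $\kappa_i=\theta_i(1-a-\lambda_i)$, $b_i=\theta_i(1-\mu_i)$ and $\nu_i=\frac{1-a-\lambda_i}{(1-a)(1-\lambda_i)}\in[1-\lambda_i,1]$. Define polynomials in $\psi$ by
\[
R=\Pi(\lambda)-\Gamma(\lambda,\kappa),\qquad T=1-\Pi(-b)-\Gamma(b,b),\qquad T^\sharp(\psi)=T(\psi)-(1-a)^2\,T(\nu\psi),
\]
where products of vectors are coordinatewise. A subscript $U$ means that $\psi_i$ is set to $0$ for $i\notin U$. We write $w_U=\prod_{i\in U}w_i$.

Let $\tilde\pi_i=q_i+q_i(1-\mu_i)\psi_i$, which equals $\E(X_i|Y)$. Direct substitution, using $\sum_iq_i=1$, gives
\begin{equation}\label{ident}
w_i(1-p_iS_i)=(1-q_i)(1-\kappa_i\psi_i),\qquad a(1-T)=\sum_i(1-q_i)\tilde\pi_i\prod_{j\ne i}(1-\tilde\pi_j).
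\end{equation}
The weights $1-q_i$ are those of the tangent plane to $\mathcal C$ at $\underline\lambda$ (see~\cite{post}). User $i$ succeeds with probability $\lambda_i$, and $\sum_i(1-q_i)\lambda_i=a$. Therefore
\begin{equation}\label{ET}
\E T=0.
\end{equation}
Neither $R-1$ nor $T^\sharp$ has terms of degree less than two. Since $\lambda_i+\kappa_i=b_i(1+\omega_i)$ and $\kappa_i=(1-a)\nu_i(\lambda_i+\kappa_i)$, the coefficient of $\psi_i\psi_j$ in $R-1-T^\sharp$ is
\begin{equation}\label{pair}
b_ib_j\big(1-(1-a)^2\nu_i\nu_j\big)(\omega_i+\omega_j+\omega_i\omega_j).
\end{equation}

For a list of probabilities $(\pi_i)$, let $y_0=\prod_i(1-\pi_i)$ and $y_1=\sum_i\pi_i\prod_{j\ne i}(1-\pi_j)$. Both are $1$-Lipschitz in each entry. Adding an entry $p$ to the list acts by
\begin{equation}\label{add}
(y_0,y_1)\longmapsto\big((1-p)y_0,\ (1-p)y_1+py_0\big).
\end{equation}
This increases none of $\max(y_0,y_1)$, $y_0/y_1$ and $y_0+(1-a)y_1$. If all entries are at most $\delta$ and their sum is $\sigma=O(1)$, then $(y_0,y_1)=(e^{-\sigma},\sigma e^{-\sigma})+O(\delta)$.

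\begin{Lemma}\label{approx}
For any set $U$, take $\pi_i=p_iS_i$ for $i\in U$ and $\pi_i=q_i$ otherwise. Then
\[
R_U/w_U=1+y_0-y_1+o(1),\qquad T_U^\sharp=\gamma-(2-a)y_1+o(1).
\]
\end{Lemma}

\begin{proof}
By~\eqref{ident}, $R_U/w_U=1-\sum_{i\in U}(q_i\psi_i/w_i)\prod_{j\ne i}(1-\pi_j)$. Here $q_i\psi_i/w_i=\pi_i-q_i+O(p_iq_i)$ and $\sum_iq_i\prod_{j\ne i}(1-\pi_j)=y_0+O(\sum_ip_iq_i)$. For $T^\sharp_U$, use~\eqref{ident} and $\tilde\pi_i=\pi_i+O(p_iq_i)$, which remains true when $\psi_i$ is replaced by $\nu_i\psi_i$. Finally, $\sum_ip_iq_i=o(1)$ by Lemma~\ref{apriori}.
\end{proof}

\subsection*{The entropy inequality}

Let $\kl(\cdot\|\cdot)$ be the relative entropy between Bernoulli laws. For $\hat\alpha\in[0,1]$, put
\[
\hat\rho=\lambda_j+(1-\lambda_j)\hat\alpha,\qquad \bar r=\frac{\hat\rho}{\rho_j}=\mu_j+(1-\mu_j)\frac{\hat\alpha}{\alpha_j}\le\frac1{\rho_j},
\]
and define the dissipation
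\[
D_j(\hat\alpha)=\hat\rho\,\kl\Big(\frac{\lambda_j}{\hat\rho}\Big\|\mu_j\Big)=-\lambda_j\log\bar r+(1-\lambda_j)\hat\alpha\log\frac{1-\lambda_j/\hat\rho}{1-\mu_j}.
\]
It satisfies
\begin{gather}
\lambda_j(\bar r-1-\log\bar r)\le D_j(\hat\alpha)\lesssim p_j+\lambda_j\log(1/\lambda_j),\label{D1}\\
\log(1-\lambda_j)-\hat\alpha\log(1-\mu_j)-D_j(\hat\alpha)\le\lambda_j\log(1/\rho_j)+O(\lambda_jp_j),\label{D2}\\
\hat\alpha\ell-D_j(\hat\alpha)\le\Lambda_j(\ell):=\lambda_j\log(\mu_j/\mu^*)\quad\text{if }\ \mu^*:=1-(1-\mu_j)e^{\ell/(1-\lambda_j)}>0.\label{D3}
\end{gather}
The first two follow from $\log u\le u-1$, and the third restates $\kl(\lambda_j/\hat\rho\,\|\,\mu^*)\ge0$. The first two terms of~\eqref{D2} form the mean of $\log w_j$ when $S_j$ has mean $\hat\alpha$.

For a set $U$ of users, let $K(U)$ be the expected relative entropy of the law of $(X_k)_{k\notin U}$ given $Q_U$, with respect to independent Bernoulli$(q_k)$ variables. Put
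\[
J(U)=\gamma\,\E T_U+K(U).
\]
By~\eqref{ET}, $J$ vanishes on the set of all users. \emph{From now on, $U$ is any minimizer of $J$.} Label its slow users $1,\dots,s$ in increasing order of $|\omega_j|$, and then its fast users $s+1,s+2,\dots$ in increasing order of $\mu_j$. Let
\[
\cF_j=\sigma(S_1,\dots,S_j),\qquad\hat\alpha_j=\E(S_j|\cF_{j-1}),\qquad D_j=D_j(\hat\alpha_j),\qquad\Phi=\log R_U-T^\sharp_U .
\]
A subscript $j$ on $R$, $T^\sharp$ or $\Phi$ refers to the set $\{1,\dots,j\}$.

Let $I=i$ if user $i\in U$ succeeds in slot $n+1$, and $I=0$ if no user of $U$ does. Let $P^{\rightarrow}(\cdot|Q_U)$ be the law that $I$ would have if the users $k\notin U$ attempted independently with probabilities $q_k$. For a state $y$ of the users in $U$, with unit vectors $e_i$ and the conventions $e_0=0$, $\alpha_0=1$, the first identity in~\eqref{ident} gives
\[
\sum_{i\in U\cup\{0\}}\alpha_i\,w_U(y+e_i)\,P^{\rightarrow}(i|y+e_i)=R_U(y).
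\]
This holds for every set of users, so all restrictions of $R$ are positive. Dividing the summands by $R_U(y)$ defines a law $P^{\leftarrow}(\cdot|y)$, with
\begin{equation}\label{back}
P^{\leftarrow}(i|y)=\lambda_i\zeta_i,\qquad\zeta_i=\frac1{R_U}\prod_{j\in U\setminus i}(1-\kappa_j\psi_j)\qquad(i\in U).
\end{equation}
Let $K_1$ be the expected relative entropy of the law of $I$ given $Y'_U$, with respect to $P^{\leftarrow}(\cdot|Y'_U)$.

\begin{Lemma}\label{entropy}
There are constants $0\le\chi_j=o(1)$ such that $\sum_j\chi_jD_j=o(1)$ pointwise and, with $D_j'=(1-\chi_j)D_j$,
\[
\E\Big(\Phi-\sum_{j\in U}D_j'\Big)\ge K_1-J(U).
\]
\end{Lemma}

\begin{proof}
In this proof $A,Q,Y,Y'$ are restricted to $U$. Let $P_0(\cdot|Q)$ be the product law under which $A_i$ is Bernoulli$(\mu_i)$ if $Q_i\ge1$ and is zero otherwise. Write $P$ for the true mass functions. We have $P(A)\prod_i\alpha_i^{-A_i}=w_U(Q)P_0(A|Q)$. This and Bayes' rule give, respectively,
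\begin{align*}
P(A)P^{\rightarrow}(I|Q)&=R_U(Y')\,P_0(A|Q)\,P^{\leftarrow}(I|Y')\prod_i\alpha_i^{Y_i'-Y_i},\\
P(Y)P(A)P(I|Q)&=P(Y')P(A|Q)P(I|Y').
\end{align*}
The second line shows that $\log P(Y')-\log P(Y)$ is integrable. Being a difference of identically distributed variables, it has mean zero (by truncation), and so does $Y'-Y$. Take logarithms and expectations in both lines and subtract. The expected relative entropy of $P(I|Q)$ with respect to $P^{\rightarrow}$ is at most $K(U)$, by data processing. Hence
\begin{equation}\label{balance}
\E\log R_U\ge K_0+K_1-K(U),
\end{equation}
where $K_0$ is the expected relative entropy of $P(A|Q)$ with respect to $P_0$.

By the chain rule $K_0=\sum_jK_{0,j}$, where $K_{0,j}$ is the term for $A_j$ given $Q$ and $(A_i)_{i<j}$. Let $Z$ be a function of $(Q_i)_{i\ne j}$ and $(A_i)_{i<j}$. Then $A_j$ is independent of $(Z,Y_j)$, so $\Pp(A_j=1|Z,Q_j\ge1)=\lambda_j/\Pp(Q_j\ge1|Z)$. By convexity,
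\begin{equation}\label{coarse}
K_{0,j}\ge\E D_j\big(\E(S_j|Z)\big).
\end{equation}
In particular $K_{0,j}\ge\E D_j$.

Let $H_j=\E\kl\big(\E(X_j|Q_{U\setminus j})\,\|\,q_j\big)$. For $q\le1/2$ and $0<r\le1/q$,
\[
\kl(qr\|q)\le q(r\log r-r+1)+2q^2(r-1)^2\lesssim q\log(1/q)\,(r-1-\log r).
\]
So~\eqref{D1} and~\eqref{coarse} give $\lambda_jH_j\le\chi_jK_{0,j}$ with $\chi_j\asymp\lambda_j\log(1/\lambda_j)$. Also $\sum_j\chi_jD_j=o(1)$, by~\eqref{D1} and Lemma~\ref{apriori}.

For $j\in V\subseteq U$ we have $K(V\setminus j)\le H_j+K(V)$. To see this, apply the chain rule with $X_j$ first and refine the conditioning in both terms, noting that $X_j$ is independent of $(X_k)_{k\notin V}$ given $Q_V$. Minimality of $U$ now gives
\[
\gamma\,\E T_V\ge\gamma\,\E T_U-\sum_{j\in U\setminus V}H_j\qquad(V\subseteq U).
\]
Since $T$ is affine in each variable, $T_U(\nu\psi)$ is the average of $T_V$ when each $j\in U$ is kept independently with probability $\nu_j$. As $(1-a)^2\le\gamma$ and $1-\nu_j\le\lambda_j$,
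\[
\E T_U^\sharp\le\gamma\,\E T_U+\sum_j\lambda_jH_j\le J(U)-K(U)+\sum_j\chi_jK_{0,j}.
\]
Subtracting this from~\eqref{balance} proves the lemma.
\end{proof}

It remains to bound the left side in Lemma~\ref{entropy} from above.

\subsection*{Slow users}

Say that \emph{overflow} occurs if $\sum_{i\le j}\theta_i(S_i+\hat\alpha_i)/\alpha_i>20$ for some $j\le s$. Let $\tau$ be the first such $j$, or $s$ if there is none. For $j\le s$, put $r_j=\hat\alpha_j/\alpha_j$ and $v_j=\theta_j^2(1-S_j)/\alpha_j$. For $j\le\tau$, put
\begin{gather*}
\xi_j=\theta_j\psi_j,\qquad f_j=\theta_j(r_j-1),\qquad m_j=\xi_j-f_j,\\
\hat v_j=\E(v_j|\cF_{j-1}),\qquad d_j=\theta_j\min\{(r_j-1)^2,|r_j-1|\},
\end{gather*}
and let these five quantities vanish for $\tau<j\le s$. The $m_j$ are martingale differences. Write
\[
x=\sum\xi_j,\quad\beta=\sum f_j,\quad m=x-\beta,\quad\Delta=\sum|f_j|,\quad d=\sum d_j,\quad V_j=\sum_{i\le j}m_i^2 .
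\]
Let $G$ be the event that there is no overflow and $|x|\le\eta$, and let $B=G^c$. The errors will be measured by
\begin{gather*}
\cE=\E d+\Pp(B),\qquad\cA=\E V_s,\qquad\cN=\sum_j\E\,\hat v_jV_{j-1},\\
\cP=\sum_{i<j\le s}\E\,v_iv_j,\qquad\cZ=\delta^{1/10}\cE+\delta^{-2/5}\cN .
\end{gather*}

We have $|f_j|+|m_j|\lesssim\delta$ and $\sum(|f_j|+|m_j|)\lesssim1$. Moreover $\Delta^2\lesssim d\lesssim1$ by Cauchy--Schwarz, $\sum v_j=o(1)$ by Lemma~\ref{apriori}, and $D_j\gtrsim d_j$ by~\eqref{D1}. For $j\le\tau$, substitution gives
\begin{equation}\label{el1}
\hat v_j=\theta_j\Big(\frac{\omega_j}a-f_j\Big),\qquad m_j^2=r_jv_j+\Big(\frac{\omega_j}a-f_j\Big)m_j,\qquad\E(m_j^2|\cF_{j-1})=r_j\hat v_j .
\end{equation}
Treating $r_j>2$ and $r_j<1/2$ separately, we also get
\begin{equation}\label{el2}
f_j^2\lesssim\delta d_j,\qquad r_jv_j\lesssim v_j+\delta d_j,\qquad\hat v_j\lesssim r_j\hat v_j+\delta d_j .
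\end{equation}

A martingale is of \emph{first order} if its increments are $g_jm_j$, with predictable and possibly complex $g_j=O(1)$. It is of \emph{second order} if its increments are $g_jm_jZ_{j-1}$ with $Z$ of first order. Both kinds start at $0$ and are bounded. A star denotes the maximal modulus.

\begin{Lemma}\label{mart}
\emph{(a)} If $Z$ is of first order and $N$ of second order, then $\E(N^*)^2\lesssim\cN+\delta\cE$ and $\Pp(Z^*>\delta^{1/10})\lesssim\cZ$.

\emph{(b)} For constants $g_{ij}=O(|\omega_j|)$, we have $\sum_j\E\big|f_j\sum_{i<j}g_{ij}m_i\big|\lesssim\sqrt\delta\,(\cN+\cE)$.

\emph{(c)} $\cN\lesssim\cP+\delta\cE$.
\end{Lemma}

\begin{proof}
Let $N$ be any martingale with $N_0=0$ and $N^*=O(1)$. The first identity in~\eqref{el1}, together with $\E N_{j-1}=0$ and $\{\tau<j\}\subseteq B$, gives
\begin{equation}\label{centre}
\Big|\sum_j\E\,\hat v_jN_{j-1}\Big|\lesssim\delta\,\Pp(B)+\delta\sum_j\E|f_jN_{j-1}|.
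\end{equation}

(a) Put $\mathcal X=\sum_j\E\,\hat v_j|Z_{j-1}|^2$. By Doob's inequality, \eqref{el1} and~\eqref{el2}, every second order $N$ built from $Z$ has $\E(N^*)^2\lesssim\mathcal X+\delta\cE$. Now $|Z_j|^2=O(V_j)+\operatorname{Re}N'_j$ for one such martingale $N'$. By~\eqref{centre},
\[
\mathcal X\lesssim\cN+\delta\cE+\delta\,\E\Delta N'^*\lesssim\cN+\delta\cE+\delta\mathcal X .
\]
This proves the first claim. The second follows by Markov's inequality from $(Z^*)^2\le O(\delta)+N'^*$.

(b) Let $y=\sum_{i<j}g_{ij}m_i=O(\delta)$. Then $|f_jy|\lesssim\sqrt\delta\,d_j+\theta_jy^2/\sqrt\delta$, and $\E y^2\lesssim\omega_j^2\,\E V_{j-1}$ by orthogonality. For $j\le\tau$, \eqref{el1} and~\eqref{el2} give $\theta_j\omega_j^2\lesssim\delta(\hat v_j+d_j)$. Since always $\sum\theta_j\omega_j^2\lesssim\delta^2$, we obtain $\sum_j\theta_j\omega_j^2\,\E V_{j-1}\lesssim\delta(\cN+\cE)$.

(c) By~\eqref{el1} and~\eqref{el2}, $V_{j-1}\le O(\sum_{i<j}v_i+\delta d)+N_{j-1}$, where $N_j=\sum_{i\le j}(\omega_i/a-f_i)m_i$. Apply~\eqref{centre} and (b), using $|\omega_i|\le|\omega_j|$ for $i<j$ and $\sum|f_im_i|\lesssim\delta\Delta$. This gives $\cN\lesssim\cP+\delta\cE+\delta\cN$.
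\end{proof}

We call the following seven polynomials \emph{basic}:
\[
\Pi(\lambda),\quad\Pi(-\kappa),\quad\Pi(-b),\quad\Pi(-\nu b),\quad\Gamma(\lambda,\kappa),\quad\Gamma(b,b),\quad\Gamma(\nu b,\nu b).
\]
Restrict them to $\{1,\dots,\tau\}$. From each, subtract its constant term and $kx$, where $k=a,\,a-1,\,-1,\,-1,\,a,\,1,\,1$ respectively. Let $h$ be $\delta|x|$ plus the sum of the moduli of the seven remainders. Put $\Psi=R_\tau-1-T^\sharp_\tau$ and
\[
\Psi^\circ(\beta)=e^{a\beta}-1-a\beta e^{-(1-a)\beta}-\gamma\big(1-(1+\beta)e^{-\beta}\big)=O(|\beta|^3).
\]

\begin{Lemma}\label{poly}
We have $\Psi=\Psi^\circ(\beta)+O(\delta+|m|)$ and $\E\Psi=\E\Psi^\circ(\beta)+O(\cZ)$. Moreover $h\lesssim\delta+x^2$,
\[
\E h^2\lesssim\delta^2\cA+\cN+\cE\qquad\text{and}\qquad\E(R_\tau-1)^2\lesssim\cN+\cE .
\]
\end{Lemma}

\begin{proof}
Consider $P_j=\prod_{i\le j}(1+k_i\xi_i)$ with complex constants $k_i=k+O(\delta)$ and $|k|\le2$. Each basic $\Pi$ has this form. Each basic $\Gamma(k',k)$ is the derivative of $\Pi(tk'-k)$ at $t=0$, so estimates for $P_s$ pass to it by Cauchy's formula on $|t|=1$. The pointwise claims follow from $P_s=e^{kx}+O(\delta)$.

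Factor $P_j=P_j^f(1+Z_j)$, where $P^f_j=\prod_{i\le j}(1+k_if_i)$, $\ 1+Z_j=\prod_{i\le j}(1+g_im_i)$ and $g_i=k_i/(1+k_if_i)$. Then $Z$ is of first order and $N_j=Z_j-\sum_{i\le j}g_im_i$ is of second order. Hence
\begin{equation}\label{exp}
P_j-1-\sum_{i\le j}k_i\xi_i=\Big(P_j^f-1-\sum_{i\le j}k_if_i\Big)+O\big(\Delta Z^*+N^*+\delta\Delta\big).
\end{equation}
By Lemma~\ref{mart}(a), the part of $P_s$ of degree at least two has second moment $O(\cN+\cE)$. Also $\E|\sum(k_i-k)\xi_i|^2\lesssim\delta^2(\cA+\cE)$. These facts give the two moment bounds.

The part of $P_s$ of degree at least three is $\sum_jk_j\xi_j(P_{j-1}-1-\sum_{i<j}k_i\xi_i)$. In its expectation, replace the factor $\xi_j$ by $f_j$ and insert~\eqref{exp}. The main term is the part of $P^f_s$ of degree at least three. Since $|f_i|\lesssim\delta$, this equals $e^{k\beta}-1-k\beta-k^2\beta^2/2+O(\delta\Delta^2)$. The total error is $O(\E(\Delta^2Z^*+\Delta N^*+\delta\Delta^2))$, which is $O(\cZ)$ by Lemma~\ref{mart}(a).

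Finally, by~\eqref{pair}, the quadratic part of $\Psi$ is $\sum_{i<j}g_{ij}\xi_i\xi_j$ with $g_{ij}=O(|\omega_j|)$. Its mean is $\sum_{i<j}g_{ij}\E f_j(m_i+f_i)=O(\cZ)$, by Lemma~\ref{mart}(b).
\end{proof}

\subsection*{Fast users}

Write $\E'$ and $\Pp'$ for conditioning on $\cF_s$. For a fast $j\in U$, let $n_j=\sum_{s<i<j}S_i$ and $\Theta_j=\sum_{s<i<j}\theta_i$. Let $n_\infty$ and $\Theta=o(1)$ be the corresponding sums over all fast users of $U$. Put
\[
\varphi=\Pp'(n_\infty\ge1),\qquad\Sigma_0=\sum_{j>s}\E'(D_j;\,n_j=0),\qquad\cH=\Theta\cA+\E(\Sigma_0;G).
\]
By~\eqref{D1}, a fast user has $\hat\alpha_j\le C'(\theta_j+D_j)$ and $\theta_j\lesssim\hat\alpha_j+D_j$. Decomposing according to the first nonempty fast queue, we get
\begin{equation}\label{first}
\varphi\le C'(\Theta+\Sigma_0),\qquad\Theta_j\,\Pp'(n_j=0)\lesssim\Pp'(n_j\ge1)+\Sigma_0 .
\end{equation}

\begin{Lemma}\label{fast}
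Let $\Xi_F=\E'(\Phi-\Phi_s-\sum_{j>s}D'_j)$. Then $\E(\Xi_F;G)\le-c'\cH+o(1)(\cN+\cE)$.
\end{Lemma}

\begin{proof}
We work on $G$, where $h\lesssim\eta$. Call the slow configuration \emph{calm} if $|x|+h\le\eta_1$. Reveal the fast users in order. Stop at the second nonempty one in the calm case, and at the first nonempty one otherwise. We bound
\[
L_j=\E(\Phi_j-\Phi_{j-1}|\cF_{j-1})-D_j'
\]
for each user up to the stop, and treat the remaining users together.

Drop the subscript from $\alpha_j$ and $\mu_j$. When $S_j=1$, we have $\Phi_j-\Phi_{j-1}=\log(1+z)-t$, where
\begin{align*}
z&=\frac{\omega_j}{aR_{j-1}}\big(a\Pi(\lambda)-a\Pi(-\kappa)+(1-a-\lambda_j)\Gamma(\lambda,\kappa)\big),\\
t&=\frac{\omega_j(1-\mu)}a\big(\Gamma(b,b)-(1-a)^2\nu_j\Gamma(\nu b,\nu b)\big),
\end{align*}
and the polynomials are restricted to $\{1,\dots,j-1\}$. When $S_j=0$, both $z$ and $t$ are multiplied by $-\alpha/(1-\alpha)$. In the two cases below $z$ and $t$ are bounded, so
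\begin{equation}\label{local}
\begin{split}
L_j&\le\alpha\big(\log(1+z)-z\big)+(\hat\alpha_j-\alpha)\ell-D_j',\\
\text{where}\quad\ell&=\log(1+z)-t+O\big(\alpha|z|+\alpha|t|\big).
\end{split}
\end{equation}

\emph{Case 1: $n_j=0$.} The earlier fast users change the basic polynomials by $O(\Theta_j)$. With $u=\gamma\omega_jx/a$ and $h_j=h+\Theta_j$, we get $z=u+O(\mu h_j)$ and $t=(1-\mu)u+O(\mu h_j)$. Both are $O(\eta\mu)$, so $\ell=(1+O(\eta))\mu u+O(\mu h_j)$. Now $\Lambda_j(0)=0$, $\Lambda_j'(0)=\alpha$, and $\Lambda_j''=(1+O(\eta))\alpha/\mu$ at arguments of size $O(\eta\mu)$. By~\eqref{D3},
\[
(\hat\alpha_j-\alpha)\ell-D_j'/2\le(1+O(\eta))\,\alpha\ell^2/\mu\le0.4\,\alpha u^2+O(\theta_jh_j^2).
\]
Since $\log(1+z)-z\le-0.45u^2+O(\mu^2h_j^2)$, we conclude that
\begin{equation}\label{case1}
L_j\le-c\,\delta\theta_jx^2+O\big(\theta_jh^2+\theta_j\Theta_j^2\big)-D_j/3 .
\end{equation}

\emph{Case 2: $n_j=1$ and the slow configuration is calm.} Let $\mu'\le\mu$ belong to the earlier nonempty fast user. All other earlier users change the basic polynomials by $O(\eta_1)$. So, up to $O(\eta_1)$,
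\[
z=\frac{\gamma\mu\mu'}{a^2(1-\mu)(1-\mu')},\qquad t=(1-\mu)(1-\mu')z .
\]
In the limit $\eta_1,\epsilon_0\to0$, the bound on $L_j/\alpha$ given by~\eqref{local} and~\eqref{D3} is
\[
t-z+\frac\mu{1-\mu}\log\frac{\mu}{1-(1-\mu)(1+z)e^{-t}} .
\]
This is well defined and negative provided that
\[
(1-\mu)(1+z)+\mu e^{-(1-\mu)\mu'z/\mu}<e^t .
\]
The left side is at most $1+t+\frac12(1-\mu)^2z^2\mu'^2/\mu$. The right side exceeds $1+t+\frac12(1-\mu)^2z^2(1-\mu')^2$. So the inequality holds, because $\mu'^2/\mu\le0.37<0.63^2\le(1-\mu')^2$.

The parameters range over the compact set $\delta/3\le\mu'\le\mu\le0.37$. Strict negativity therefore persists for small $\eta_1$ and $\epsilon_0$, even if $\ell$ is increased by a small $c'$ when~\eqref{D3} is applied. Thus
\begin{equation}\label{case2}
L_j\le-c'(\alpha_j+\hat\alpha_j).
\end{equation}

\emph{After the stop.} On $G$, the slow users of $U$ and the users outside $U$ together give $y_0,y_1=e^{-1}+O(\eta)$. By~\eqref{add}, the bounds $y_0,y_1\le0.38$ and $y_1\ge y_0/2$ persist as fast users are added. By Lemma~\ref{approx},
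\[
\Phi_j-\sum_{i\le j}\log w_i=\log(1+y_0-y_1)+(2-a)y_1-\gamma+o(1).
\]
Under~\eqref{add}, the main term on the right is concave in $p$. With $y=y_1-y_0$, its derivative at $p=0$ is $(y-y_0)/(1-y)-(2-a)y$. For $y\ge0$ this is nonpositive, because $1/0.62<2-a$. For $y<0$ we have $|y|\le y_0/2\le0.19$, so it is at most $(2-a-3/1.19)|y|\le0$. Hence adding users does not increase the main term. By~\eqref{D2} and Lemma~\ref{apriori}, the users after the stop contribute at most $o(1)$ in conditional expectation.

\emph{Summation.} Let $\Sigma_1=\sum_{j>s}\E'(\alpha_j+\hat\alpha_j;\,n_j=1)$, so that $\Sigma_1\ge\Pp'(n_\infty\ge2)$. By~\eqref{first},
\[
\sum_{j>s}\theta_j\Theta_j^2\,\Pp'(n_j=0)\le o(1)\big(\min\{\Sigma_1,\varphi\}+\Sigma_0\big).
\]
In the calm case, this term and the users after the stop cost $o(1)(\Sigma_1+\Sigma_0)$, which~\eqref{case1} and~\eqref{case2} absorb. Otherwise they cost $o(1)(\varphi+\Sigma_0)$, which is $o(1)(\Theta x^2+\Theta h^2+\Sigma_0)$ by~\eqref{first} and $|x|+h>\eta_1$. Replacing $\Pp'(n_j=0)$ by $1$ in the sum of the first terms of~\eqref{case1} costs $O(\Theta x^2\varphi)=o(1)(\Theta x^2+\Sigma_0)$. Altogether,
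\[
\Xi_F\le-c\,\delta\Theta x^2+O(\Theta h^2)-\Sigma_0/4\qquad\text{on }G.
\]
Take expectations, using Lemma~\ref{poly} and $\E(x^2;G)\ge\cA/2-O(\cE)$.
\end{proof}

\subsection*{Pairs of empty queues}

Two empty queues can receive packets in the same slot, but two queues cannot empty in the same slot. This asymmetry makes $K_1$ much larger than $\cP$, up to terms that we already control.

\begin{Lemma}\label{pairs}
$\cP+\cN\lesssim\sqrt\delta\,(K_1+\cE)+o(1)\cH$.
\end{Lemma}

\begin{proof}
Here functions of the state are evaluated at $Y'$, and $i,j\le s$. Stationarity gives
\begin{align*}
\Pp(I=i,\ S_i=0)&=\lambda_i\,\Pp(S_i=0),\\
\Pp(I\in\{i,j\},\ S_i=S_j=0)&=(\lambda_i+\lambda_j-\lambda_i\lambda_j)\,\Pp(S_i=S_j=0)\qquad(i\ne j).
\end{align*}
Let $x_i=\sum_{j\ne i}\kappa_j\psi_j\ge-1$ and $g_i=\delta^{-1/2}(\kappa_i/\alpha_i)(1-S_i)x_i$, so that $|g_i|\lesssim\sqrt\delta\,|x_i|$. Put $g_I=0$ when $I\notin\{1,\dots,s\}$. Writing $\psi_j=1/\alpha_j-1-(1-S_j)/\alpha_j$ and using the two identities, we get
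\[
\E\Big(g_I-\sum_i\lambda_ig_i\Big)=\delta^{-1/2}\sum_{i<j}\frac{\lambda_i\lambda_j\kappa_i\kappa_j}{\alpha_i\alpha_j}\,\Pp(S_i=S_j=0)\asymp\delta^{-1/2}\cP .
\]
The variational inequality for relative entropy and~\eqref{back} give $\E g_I\le K_1+\E\sum_i\lambda_i\zeta_i(e^{g_i}-1)$. Thus
\begin{equation}\label{var}
\cP\lesssim\sqrt\delta\,(K_1+\E\Omega),\qquad\text{where }\ \Omega=\sum_i\lambda_i\big(\zeta_i(e^{g_i}-1)-g_i\big).
\end{equation}

We first show that $\Omega\le O(\sqrt\delta)$ everywhere. For the terms with $x_i\le0$ this is clear. If $x_i>0$, the entries $\pi_k$ of the slow users of $U$ and of the users outside $U$ sum to at least $1-O(\delta)$. A sublist with sum $1+O(\delta)$ has $y_0,y_1\le0.38$, and by~\eqref{add} so does the whole list. Lemma~\ref{approx} gives $R_U\gtrsim1$, so $\zeta_i\lesssim e^{-x_i}$ and $\zeta_i(e^{g_i}-1)\lesssim\sqrt\delta$. Hence $B$ contributes at most $O(\sqrt\delta\,\cE)$ to $\E\Omega$.

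On $G$ we similarly have $\zeta_i\lesssim1$. We also have $|x_i|\lesssim\eta$ and $V^{(i)}:=\sum_{j\ne i}\xi_j^2\lesssim\delta$. Expanding~\eqref{back} on the event $n_\infty=0$ gives
\[
\E'\zeta_i=1-x_i+O\big(x_i^2+V^{(i)}+|R_s-1|+\varphi+\Theta\big).
\]
In the $i$th term of $\E'\Omega$, the part $-\lambda_ig_ix_i$ is nonpositive and of size $\asymp\delta^{-1/2}v_ix_i^2$. It absorbs the terms $O(\lambda_i|g_i|x_i^2+\lambda_ig_i^2)$. Completing the square in $x_i$,
\[
\sqrt\delta\,\E'\Omega\lesssim\sum_iv_i\big(\delta V^{(i)}+(R_s-1)^2+\varphi^2+\Theta^2\big)\qquad\text{on }G.
\]
By~\eqref{el1} and~\eqref{el2}, $\sum_{j<i}\xi_j^2\lesssim V_{i-1}+\delta d$ and $\E(\xi_j^2|\cF_{j-1})\lesssim\hat v_j+\delta d_j$. Therefore $\sum_i\E(v_iV^{(i)};G)\lesssim\cN+\cP+\cE$.

Since $\sum v_i=o(1)$, Lemma~\ref{poly} bounds the contribution of $(R_s-1)^2$ by $o(1)(\cN+\cE)$. Finally, $\varphi^2\le C'(\Theta^2+\Sigma_0)$ by~\eqref{first} and $\varphi\le1$, while $\sum_i\E(v_i;G)\lesssim\cA+\cE$ by~\eqref{el2}. So $\varphi^2+\Theta^2$ contributes $o(1)(\cH+\cE)$. Inserting these bounds in~\eqref{var},
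\[
\cP\lesssim\sqrt\delta\,K_1+\delta(\cP+\cN+\cE)+o(1)\cH .
\]
Lemma~\ref{mart}(c) completes the proof.
\end{proof}

\subsection*{Completion of the proof}

Define
\[
F(x)=2-a-e^{-x}\big(2-a+(1-a)x\big),\qquad\text{so that}\quad F'(x)=e^{-x}\big(1+(1-a)x\big).
\]
We claim that
\begin{equation}\label{gap}
F(x)-\min\{\log(1+x),3/2\}\ge c\qquad\text{for }x>-1,\ |x|\ge\eta/3 .
\end{equation}
It suffices to check this for $a=1/e$. The function $F(x)-\log(1+x)$ vanishes at $0$. Its derivative has the sign of $\log(1+x)+\log(1+(1-a)x)-x$, which is concave and vanishes at $0$ with positive slope. So the function decreases on $(-1,0)$, and first increases and then decreases on $(0,\infty)$. Since $F(3.5)>1.51>\log4.5$, it is positive on $(-1,3.5]\setminus\{0\}$. For $x\ge3.5$ we have $F(x)>1.51$. This proves~\eqref{gap}.

Let $\Xi=\E(\Phi-\sum_jD_j'\,|\,\cF_\tau)$. We next show that
\begin{equation}\label{bad}
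\Xi\le-c+C|m|\qquad\text{on }B.
\end{equation}
Lemma~\ref{approx} and $\log u\le u-1$ give $\Phi\le\log w_U+y_0+(1-a)y_1-\gamma+o(1)$. By~\eqref{add}, we may delete from the list the users of $U$ that come after $\tau$. The remaining entries have sum $\sigma=\sum_{j\le\tau}p_jS_j+\sum_{k\notin U}q_k$. Using $\sum_{j\le\tau}\log w_j\le ax$ and~\eqref{D2}, we get
\begin{equation}\label{bad2}
\Xi\le ax-aF(\sigma-1)+\sum_{j>\tau}\lambda_j\log^+(1/\rho_j)-\sum_{j\le\tau}D_j+O(\delta).
\end{equation}
In particular $\Xi\le O(1)$, so in proving~\eqref{bad} we may assume $|m|\le\eta/2$. Put $\bar r_j=\mu_j+(1-\mu_j)r_j$ and $\bar\beta=\sum_{j\le\tau}q_j(\bar r_j-1)=x+O(\delta+|m|)$. By~\eqref{D1},
\[
\sum_{j\le\tau}D_j\ge a\bar\beta-a\sum_{j\le\tau}q_j\log\bar r_j .
\]

If overflow occurs, then $x+\beta>17.9$, so $\sigma>8$ and $F(\sigma-1)>1.6$. Since $\bar r_j\le1/\rho_j$, Lemma~\ref{apriori} and~\eqref{bad2} give $\Xi\le-1.6a+1.5a+O(\delta+|m|)$.

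If there is no overflow, then $\sigma=1+x+O(\delta)$, $|\bar\beta|\ge\eta/3$, and the sum over $j>\tau$ in~\eqref{bad2} is $o(1)$. Jensen's inequality and Lemma~\ref{apriori} give $\sum_{j\le\tau}q_j\log\bar r_j\le\min\{\log(1+\bar\beta),3/2\}$. Applying~\eqref{gap} at $\bar\beta$ yields $\Xi\le-c+O(\delta+|m|)$. This proves~\eqref{bad}.

On $G$ we have $\Xi\le\Psi-\sum_{j\le s}D_j'+\Xi_F$. Here $\sum_{j\le s}D_j'\gtrsim d$, whereas $|\Psi^\circ(\beta)|\lesssim|\beta|\Delta^2\lesssim(\eta+|m|)d$. Combine this on $G$ with~\eqref{bad} and the pointwise part of Lemma~\ref{poly} on $B$. As $\eta$ is small and $d\lesssim1$, we find that everywhere
\[
\Xi-\Psi+\Psi^\circ(\beta)\le(-c+C|m|)(d+\ind_B)+\Xi_F\ind_G .
\]
By Lemma~\ref{mart}(a), $\E|m|(d+\ind_B)\lesssim\cZ$. Taking expectations and using Lemmas~\ref{entropy}, \ref{poly} and~\ref{fast},
\[
K_1-J(U)\le\E\,\Xi\le-c\,\cE-c'\cH+C\cZ .
\]
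Lemma~\ref{pairs} gives $\cZ\lesssim\delta^{1/10}(K_1+\cE)+o(1)\cH$. The constants $c$ and $C$ do not depend on $\delta$. So, for small $\delta$ and then small $\epsilon_0$,
\begin{equation}\label{final}
J(U)\ge\tfrac12\big(K_1+c\,\cE+c'\cH\big)\ge0 .
\end{equation}

The minimum of $J$ is therefore $0$, and we may take $U$ to be the set of all users. Then~\eqref{final} forces $K_1=\cE=\cH=0$, and Lemma~\ref{pairs} gives $\cP=0$. But there are at least two slow users by Lemma~\ref{apriori}, and the empty state has positive stationary probability, so $\cP>0$. This contradiction proves Proposition~\ref{prop}. \qed

\end{document}
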